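# The iterated junction tree expander is local if and only if it never reconnects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Markov chain obtained by iterating the stochastic junction tree expander, without weighting or resampling. With probability $\beta$, a step attaches the new node to a percolation cluster of cliques with parameter $\alpha$. Otherwise it adds an isolated node and reconnects the tree at random at the empty separators. We ask how many cliques a step modifies in the long run. For every fixed $0<\alpha<1$, whether this number stays bounded on average is decided by $\beta$. If $\beta=1$, it has bounded moments of all orders, and the largest clique on $n$ nodes has size $n^{o(1)}$ almost surely. If $0<\beta<1$, its running average almost surely exceeds $(\log n)^{\delta}$ for large $n$, for every $\delta<1/3$. So does the mean degree of the graph, while the proportion of isolated nodes tends to zero. For $\alpha\le 1/100$ we also show that $\beta=1$ gives bounded expected mean degree. In that range, the step that adds isolated nodes makes the graph asymptotically denser.

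## 1 Introduction

Junction trees are a standard state space for Monte Carlo methods on decomposable graphs, see Green and Thomas [2013]. They are convenient because likelihood ratios involve only the cliques and separators that a move changes.

The source paper, cited as [JTE], introduces a random move that adds one node to the underlying graph. This move, the stochastic junction tree expander, is developed further by Olsson et al. [2018] under the name Christmas tree algorithm. Both papers show that it can generate every junction tree and compute its transition probabilities. The second interprets $\alpha$ as controlling how many cliques receive the new node, and $\beta$ as the probability that the node gets neighbors. Olsson et al. [2019, Section 4.1] note that importance weights are cheap to compute when the proposal changes few cliques, and regard the expander as such a proposal.

Whether it does change few cliques depends on the trees it has already built. A natural guess is that there is a threshold in $\alpha$. On a random recursive tree, the percolation cluster of the root has size of order $n^\alpha$, see Baur and Bertoin [2016]. The mean cluster size of a uniform vertex therefore diverges for $\alpha>1/2$. One might also guess that lowering $\beta$ makes the graph sparser.

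We know of no earlier asymptotic analysis of the expander. The closest generators of decomposable graphs are those of Markenzon et al. [2008] and Şeker et al. [2022], whose output was examined there by simulation. One of the latter uses percolation clusters of a host tree drawn in advance. Trees grown by splitting vertices, as the expander's are, were studied by David et al. [2009]. Their splitting rates depend only on the degree, whereas here they depend on the whole tree and on the contents of the cliques.

This paper shows that both guesses are wrong. For $\beta=1$ there is no threshold: the expander is local for every $0<\alpha<1$. For every $(\alpha,\beta)\in(0,1)^2$, which is the whole parameter range of Olsson et al. [2018], it is not local.

Section 2 fixes notation and recalls the expander. Section 3 treats $\beta=1$ and section 4 treats $\beta<1$. Section 5 discusses what remains open. The proofs are in Appendix A, and standard tools are listed in Appendix B.

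## 2 Preliminaries

### Graph theory and notation

Graphs have *nodes* and *edges*, and junction trees have *cliques* and *links*. Cliques are maximal complete sets. The *separator* of a link is the intersection of its two cliques. A clique with one node is called *isolated*, since it consists of an isolated node. We write $\deg x$ for the number of links at a clique $x$ and $d$ for distance in the tree. For $0<\theta<1$, let
$$\chi_\theta(x)=\sum_z\theta^{d(x,z)},$$
where the sum is over all cliques. Positive constants $c,C$ may change from line to line. They depend on the fixed parameters, but not on $n$ or on the current tree.

### Stochastic junction tree expander steps

Let $T_1$ consist of the clique $\{1\}$. The tree $T_{n+1}$ is obtained from $T_n$ by adding the node $v=n+1$ in one of two ways [JTE, Algorithms 1 and 2].

1. With probability $1-\beta$, make a *reconnection step*. Add the clique $\{v\}$ and remove all links with empty separator. Then choose uniformly a tree on the cliques that contains the resulting forest.

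2. With probability $\beta$, make a *percolation step*.

   (a) Choose a start clique uniformly and open each link independently with probability $\alpha$. Let $\tau$ be the open cluster of the start clique. Its cliques and links are *selected*.

   (b) For $x\in\tau$, let $S_x$ be the union of the separators of the selected links at $x$. If $S_x$ equals one of these separators, let $M_x$ consist of a uniform node of $x\setminus S_x$ and a uniform subset of the other nodes of $x\setminus S_x$. Otherwise let $M_x$ be a uniform subset of $x\setminus S_x$. Put $x^+=S_x\cup M_x\cup\{v\}$.

   (c) If $x\subset x^+$, then $x$ is *absorbed*: $x^+$ replaces it and takes all its links. Otherwise $x$ *splits* into $x$ and $x^+$, which are joined by a new link. The selected links at $x$ then go to $x^+$. Each other link whose separator lies in $x^+$ goes there independently with probability $1/2$.

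Olsson et al. [2018] use a uniform nonempty subset in the first case of (b). All our proofs apply to that version as well.

A percolation step with $\tau=\{x\}$ is a *singleton step* at $x$. The one or two cliques that $x$ becomes in a percolation step are its *pieces*. In such a step every link survives, and its separator gains $v$ if the link is selected and is otherwise unchanged. Contracting the new links recovers the old tree. If there are $K$ cliques, then for every subtree $B$,
$$P(\tau\text{ meets }B)=\frac1K\sum_z\alpha^{d(z,B)}.\tag{1}$$

Let $K_n$, $I_n$, $e_n$ and $\omega_n$ be the number of cliques, the number of isolated nodes, the number of edges and the largest clique size in the graph of $T_n$. Let $\gamma_n$ be the number of cliques selected in the step from $T_n$, with $\gamma_n=0$ in a reconnection step.

**Definition 1.** The expander is *local* if $n^{-1}\sum_{i\le n}E\gamma_i$ is bounded.

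We use one elementary fact repeatedly. In a rooted subtree of a junction tree, each non-root clique has a node outside its parent. By the junction tree property, these nodes are distinct and lie outside the root. This gives the first two of the inequalities
$$K_n\le n,\qquad e_{n+1}-e_n\ge\gamma_n-1,\qquad \sum_{x\in T_n}|x|\le e_n+n.\tag{2}$$
For the third, list the cliques with parents first and order the nodes by first appearance. The last node of $x$ first appears in $x$ and has at least $|x|-1$ earlier neighbors.

## 3 Expansion without reconnection

Theorem 1 states that for $\beta=1$ the trees have bounded average cluster sizes at every percolation parameter below one.

**Theorem 1.** Let $\beta=1$ and $0<\alpha<1$. For every $m\in\mathbb N^*$ and $0<\theta<1$:

1. $E\sum_{x\in T_n}\chi_\theta(x)^m=O(n)$;
2. $\sup_nE\gamma_n^m<\infty$;
3. almost surely $\omega_n=n^{o(1)}$, and hence $e_n\le n^{1+o(1)}$.

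*Proof.* See Appendix A.

The reason is that only singleton steps create branching. They occur at $x$ at a rate proportional to $(1-\alpha)^{\deg x}$, and steps that work toward subdividing a given path through $x$ occur at a comparable rate. Thus the expander stretches the paths along which it percolates.

For small $\alpha$ the bound on the number of edges can be made linear.

**Theorem 2.** Let $\beta=1$ and $0<\alpha\le1/100$. Then $Ee_n=O(n)$.

*Proof.* See Appendix A.

No junction tree is lost by omitting the reconnection step.

**Proposition 3.** Let $\beta=1$ and $0<\alpha<1$. Then every junction tree on the nodes $1,\dots,n$ equals $T_n$ with positive probability.

*Proof.* See Appendix A.

## 4 Expansion with reconnection

Reconnecting the tree does not change the graph, but it does affect later steps.

**Example 1.** Suppose that a reconnection links the isolated clique $\{u\}$ to a clique $x$, and that the next step selects both. Then $\{u\}$ becomes $\{u,v\}$, and its link to $x^+$ has separator $\{v\}$. No later reconnection can remove this link.

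So a clique that is selected often keeps acquiring links, which makes it more likely to be selected. The next theorem shows that this feedback destroys locality for all parameter values.

**Theorem 4.** Let $0<\alpha<1$, $0<\beta<1$ and $0<\delta<1/3$. Almost surely, for all large $n$,
$$I_n\le\frac n{(\log n)^\delta},\qquad \sum_{i\le n}\gamma_i\ge n(\log n)^\delta,\qquad e_n\ge n(\log n)^\delta .$$

*Proof.* See Appendix A.

The proof shows that while isolated nodes are plentiful, a clique of high degree appears whose neighborhood would quickly outgrow the whole tree. Isolated nodes must therefore be scarce. They are created at a constant rate, so large clusters are needed to keep them scarce.

Theorems 1, 2 and 4 together give the following characterization.

**Corollary 5.** Let $0<\alpha<1$ and $0<\beta\le1$. The expander is local if and only if $\beta=1$. If $\alpha\le1/100$, then also $Ee_n=O(n)$ if and only if $\beta=1$.

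## 5 Discussion and open problems

The long-run behavior of the expander is discontinuous at $\beta=1$. Taking $\beta=1$ gives a chain that is local and still reaches every junction tree. To use it as a proposal, the backward kernel should remove an isolated node by the contraction in the proof of Proposition 3.

Our results concern the expander itself. Importance weights and resampling change the law of the trees, and we make no claim about the resulting particle system. The results are also asymptotic, and the proof of Theorem 4 requires very large $n$.

Two questions remain. We expect Theorem 2 to hold for all $\alpha<1$, but have proved only $e_n\le n^{1+o(1)}$ in that generality. For $\beta<1$ we have no nontrivial upper bound, and we do not expect the exponent $1/3$ to be sharp.

## Appendix A

### A.1 Proofs for section 3

Here $\beta=1$ and $n\ge2$. We write $K=K_n$, and $\Delta X$ for the conditional expected change of $X$ in one step. A singleton step at $x$ has probability
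$$\pi(x)=(1-\alpha)^{\deg x}/K,$$
and it splits $x$ with probability $1-2^{-|x|}\ge1/2$. The mean degree in a tree is below two, so $\sum_x\pi(x)\ge(1-\alpha)^2$ by Jensen's inequality. Since $K_n$ never decreases, Azuma's inequality gives
$$P(K_n<\kappa n)\le Ce^{-cn}\qquad\text{for each fixed }0<\kappa<(1-\alpha)^2/2.\tag{3}$$

**Tokens.** Call a node *private* if it lies in exactly one clique. Let $r(x)$ be $\deg x-2$ plus the number of private nodes of $x$. Every leaf has a private node, so $r\ge0$. In $T_2$ we have $r=0$.

A split raises the sum of the degrees of the pieces by two. No old node becomes private, and the new node is private only in a singleton step. Hence the sum of $r$ over the pieces of $x$ is at most $r(x)$, or $r(x)+1$ in a singleton step at $x$.

We can therefore keep $q(x)\ge r(x)$ tokens on each clique as follows. A singleton step at $x$ begins by adding a token to $x$. In every step, the tokens of each clique are then distributed among its pieces so that $q\ge r$ still holds. In particular,
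$$\deg x\le q(x)+2,\qquad\sum_xq(x)\le n.\tag{4}$$

For a path $y=x_0,\dots,x_l=z$ with separators $s_j=x_{j-1}\cap x_j$, put
$$L(y,z)=3l+\sum_{j=1}^{l-1}\min\{2,|s_j\setminus s_{j+1}|\}\le5l .$$

**Lemma 1.** The value of $L$ between the cliques holding two given tokens never decreases. For each interior clique $x$ of their path, there is an event of probability at least $\alpha\pi(x)/4$ on which the step starts at $x$, is not a singleton step, and raises $L$ by at least one.

*Proof.* All old links stay on the path, and the sets $s_j\setminus s_{j+1}$ can only grow. Inserting a link adds at least 3 and removes at most one term, of size at most 2. This proves monotonicity.

Let $x=x_j$ be the start clique. If $|s_j\setminus s_{j+1}|<2$, let the link to $x_{j-1}$ be the only open link at $x$. This has probability at least $\alpha\pi(x)$. Then $v$ enters $s_j\setminus s_{j+1}$, and $L$ increases whether or not a link is inserted.

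If $|s_j\setminus s_{j+1}|\ge2$, let the link to $x_{j+1}$ be the only open one. Then $|x\setminus S_x|\ge2$, so $x$ splits with probability at least $1/2$. Given a split, the link to $x_{j-1}$ stays at $x$ with probability at least $1/2$, in which case a link is inserted. ∎

**Weights.** Fix $m$, $\theta$ and $\kappa$, and put $\lambda=\theta^{1/5}$. Choose $\eta\in(0,1]$ so small that
$$\eta':=(1+\eta)^m-1\le\min\Big\{\frac{\alpha(1-\lambda)}4,\ \frac\kappa{4(m+1)}\Big\}.$$
For an integer $R$ chosen below, let $g(q)=(1+\eta)^{-\max(R-q,0)}$. With the path notation above, define
$$w_0(y,z)=\lambda^{L(y,z)},\qquad w_1(y,z)=w_0(y,z)\prod_{j=0}^lg(q(x_j)).$$
For $i=0,1$, let
$$\phi_i(y)=\sum_zq(z)w_i(y,z),\qquad V_i=\sum_yq(y)\phi_i(y)^m.$$

**Lemma 2.** For every clique $y$,
$$\sum_xw_0(y,x)\le C(1+\phi_0(y)),\qquad\sum_x\phi_0(x)^m\le CV_0 .$$
Given $\varepsilon>0$, one can choose $R$ so that also
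$$\sum_xw_1(y,x)\le\varepsilon\phi_1(y)+C,\qquad\sum_x\phi_1(x)^m\le\varepsilon V_1+Cn .$$

*Proof.* Extending a path at either end by a clique $x$ multiplies $w_0$ by at most $\lambda$, and $w_1$ by at most $g(q(x))$.

Root the tree at $y$ and put $\Sigma_i=\sum_xw_i(y,x)$. By (4), each clique has at most $q+1$ children, except that the root may have one more. Thus $\Sigma_0\le1+\lambda(\Sigma_0+\phi_0(y)+1)$, which gives the first bound.

Cliques without tokens have degree at most two. They form disjoint paths, each adjacent to at most two cliques $x'$ with tokens. For $x$ on such a path, $\phi_0(x)\le\sum_{x'}\lambda^{d(x,x')}\phi_0(x')$. Each $x'$ is adjacent to at most $3q(x')$ of these paths. Taking $m$th powers and summing geometric series gives the second bound.

Let $Q\in\mathbb N^*$ and $h=g(Q)$. Treating the cliques with $q\ge Q$ separately, we get
$$\Sigma_1\le1+\phi_1(y)/Q+h(\Sigma_1+\phi_1(y)+1).$$
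If $q(x)<Q$, then $\phi_1(x)\le Q+h\sum_{x'}\phi_1(x')$, with the sum over the at most $Q+1$ neighbors of $x$. Using (4) again,
$$\sum_x\phi_1(x)^m\le\frac{V_1}Q+(Q+2)^m\Big(Q^mn+hV_1+2h\sum_x\phi_1(x)^m\Big).$$
Choose $Q$ large, and then $R$ so large that $h$ is sufficiently small. ∎

*Proof of Theorem 1.* Expand $V_i$ as a sum over $(m+1)$-tuples of tokens $(y_0,\dots,y_m)$, with repetitions allowed. A tuple has weight $W_i=\prod_{j=1}^mw_i(y_0,y_j)$. Let $\mathcal I$ be the set of cliques interior to at least one of its $m$ paths. These paths contain at most $m+1$ other cliques.

Adding a token on one of the paths multiplies $W_1$ by at most $1+\eta'$ and leaves $W_0$ unchanged. The rest of a step increases neither weight. Indeed, $L$ is monotone, each clique of a path has a piece on the new path with no more tokens, and $g\le1$ is nondecreasing. The events of Lemma 1 are disjoint for different $x\in\mathcal I$. So for an existing tuple,
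$$\Delta W_0\le-\frac{\alpha(1-\lambda)}4W_0\sum_{x\in\mathcal I}\pi(x),\qquad \Delta W_1\le\frac{(m+1)\eta'}KW_1\le\frac{\kappa W_1}{4K}.\tag{5}$$

Adding a token at $x$ at most doubles each $w_i$. The tuples containing the new token therefore have total weight at most
$$(2\phi_i(x)+1)^m+2m\sum_yq(y)w_i(y,x)(2\phi_i(y)+1)^{m-1}.$$
Multiply by $\pi(x)\le1/K$, sum over $x$ and apply Lemma 2. New tuples contribute at most $C_0(V_0+n)/K$ to $\Delta V_0$, for some constant $C_0$. If $\varepsilon$ is small enough, they contribute at most $(\kappa V_1/4+Cn)/K$ to $\Delta V_1$. Fix $R$ accordingly. Then
$$K\Delta V_1\le\kappa V_1/2+Cn.$$
Since $V_i\le n^{m+1}$, the exceptional event in (3) contributes $O(1)$ to expectations. Thus $EV_1(n+1)\le(1+\frac1{2n})EV_1(n)+C$, and so $EV_1(n)=O(n)$.

For a tuple, let $\nu$ count the cliques of $\mathcal I$ with $q<R$. Each of them has $\pi(x)\ge(1-\alpha)^{R+1}/K$. By (5), for some $c_0>0$,
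$$K\Delta V_0\le\sum_{\text{tuples}}(C_0-c_0\nu)W_0+C_0n .$$
Only tuples with $\nu<C_0/c_0$ contribute positively, and for them $W_0\le(1+\eta)^{mR(\nu+2)}W_1\le CW_1$. Hence $K\Delta V_0\le C(V_1+n)$, and (3) gives
$$EV_0(n)=O(n).\tag{6}$$

Since $L\le5d$, we have $\chi_\theta(x)\le\sum_zw_0(x,z)$. Part 1 now follows from Lemma 2 and (6).

For part 2, take $\theta=\alpha^{1/m}$. Given the start $x$, cliques $z_1,\dots,z_m$ are all selected with probability at most $\alpha^{\max_jd(x,z_j)}\le\prod_j\theta^{d(x,z_j)}$. So $E\gamma_n^m\le E[K^{-1}\sum_x\chi_\theta(x)^m]$, which is bounded by part 1 and (3).

For part 3, put $\chi_n^*=\max_{x\in T_n}\chi_\alpha(x)$. By part 1, (3) and the Borel–Cantelli lemma, almost surely $\chi^*_n\le n^{3/m}$ and $K_n\ge\kappa n$ for large $n$. Let $Z_n=\sum_x2^{|x|}$. Selecting $x$ adds at most $2^{|x|+1}$, so $\Delta Z_n\le2\chi_n^*Z_n/K_n$ by (1). Thus $Z_n\exp(-2\sum_{i<n}\chi_i^*/K_i)$ is a nonnegative supermartingale, and it is almost surely bounded. It follows that $\omega_n\le\log_2Z_n=O(n^{3/m})$ for every $m$. Finally, $e_n\le n\omega_n$ in a decomposable graph. ∎

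*Proof of Theorem 2.* We first improve (3). The number of isolated nodes increases only in a singleton step with $M_x=\emptyset$. Given a singleton step at a non-isolated clique, this has probability at most $1/4$. At an isolated clique, the changes $+1$ and $-1$ are equally likely. By Azuma's inequality and (3), outside an event of probability $Ce^{-cn}$ we have $I_i\le0.26i$ and $K_i\ge0.48i$ for all $n/100\le i\le n$. Under these bounds, a step splits a clique with probability at least
$$\tfrac34(1-\alpha)^2-\frac{I_i}{4K_i}>0.59.$$
Another application of Azuma's inequality gives $P(K_n<0.58n)\le Ce^{-cn}$.

For a node $u$, let $B_u$ be the subtree of cliques containing $u$. Put
$$\Phi_u=\sum_zq(z)\alpha^{d(z,B_u)},\qquad h_u=\sum_{z\notin B_u}\alpha^{d(z,B_u)},\qquad\Phi=\sum_u\Phi_u.$$
At most $2+\sum_{x\in B_u}q(x)$ links leave $B_u$. Counting children as in Lemma 2 gives $h_u\le\alpha(2+\Phi_u+h_u)$, so $h_u\le2\alpha(2+\Phi_u)$.

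The new node can be adjacent to $u$ only if $\tau$ meets $B_u$. In a singleton step in $B_u$, it is adjacent to $u$ with probability $1/2$. The probability of the edge $uv$ is therefore at most
$$\frac{|B_u|+h_u}K-\frac12\sum_{x\in B_u}\pi(x).$$
Now $K\pi(x)\ge1-\alpha(q(x)+2)$, and $\sum_u|B_u|\le e_n+n$ by (2). Summing over $u$ gives
$$K\Delta e_n\le(\tfrac12+\alpha)e_n+3\alpha\Phi+Cn .$$

Distances from tokens to $B_u$ never decrease, so only a new token can raise $\Phi_u$. Hence $K\Delta\Phi_u\le|B_u|+h_u$. The new node has $\Phi_v\le1+\sum_zq(z)\alpha^{d(z,\tau)}$. If the start is at distance $l$ from $z$, then
$$E\alpha^{d(z,\tau)}\le\sum_{j=0}^l\alpha^j\alpha^{l-j}\le2^{-l}.$$
Lemma 2 with $m=1$ and $\theta=1/2$ now yields
$$K\Delta\Phi\le e_n+2\alpha\Phi+C(n+V_0).$$
Therefore $\Psi_n=e_n+6\alpha\Phi$ satisfies $K\Delta\Psi_n\le(\frac12+7\alpha)\Psi_n+C(n+V_0)$. By (6) and the improved bound on $K_n$,
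$$E\Psi_{n+1}\le\Big(1+\frac{57}{58n}\Big)E\Psi_n+C.$$
Thus $E\Psi_n=O(n)$. ∎

*Proof of Proposition 3.* We use induction on $n$. Let $T$ be a junction tree with last node $v$. By [JTE, Theorem 3], every junction tree with at least two nodes can be produced by one expander step from a tree without its last node. If $v$ is not isolated, this step is a percolation step.

If $v$ is isolated, contract $\{v\}$ into a neighbor $x$. The result is a junction tree, since all separators at $\{v\}$ are empty. A singleton step at $x$ with $M_x=\emptyset$, moving the appropriate links, restores $T$. ∎

### A.2 Proofs for section 4

Fix $\alpha,\beta\in(0,1)$ and $0<\delta<1/3$. Let $n$ be large and put $\rho=(\log n)^{-\delta}$.

A *block* consists of a reconnection step and all percolation steps before the next reconnection. It contains at least $j$ percolation steps with probability $\beta^j$. Its *state* is the forest $F$ that is about to be reconnected. The states of successive blocks form a Markov chain. A block is *rich* if $F$ has at most $n$ nodes, of which at least $\rho n$ are isolated.

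Given $F$ with $K$ cliques, let $T^*$ be the uniform tree containing $F$, and define
$$p(x)=K^{-1}E[\chi_\alpha(x)\text{ in }T^*\mid F].$$

**Lemma 3.** Condition on $T^*$ containing a forest $F'\supseteq F$. Let $x$ lie in a component of $F'$ with $f$ cliques, and let $J$ be a set of other components, each a single clique. Then $j$ given members of $J$ are all linked to $x$ with probability $K^{-j}(f+j)/f$. If $|J|\le K/2$ and $j\ge1$, then at least $j$ members are linked to $x$ with probability at least $\frac12\binom{|J|}jK^{-j}$.

*Proof.* The first claim is a ratio of two counts (B.1). Let $X$ be the number of members linked to $x$, and put $b_j=E\binom Xj$. For $j\le|J|$, the first claim gives
$$\frac{jb_{j+1}}{b_j}\le\frac{|J|}K\cdot\frac{j(j+2)}{(j+1)^2}\le\frac12.$$
Now apply (B.2). ∎

Within a block, the *descendants* of a clique are the clique itself, its pieces, their pieces, and so on.

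**Lemma 4.** The following hold conditionally on $F$.

1. The expected number of steps of the block that select a descendant of $x$ is at most $Cp(x)$.
2. If $x$ is isolated, then $p(x)\le3K^{-1}\sum_zp(z)$.
3. Let the block be rich, and let $o,x$ be non-isolated cliques at distance $j\ge0$ in one component of $F$. With probability at least $c\rho\alpha^jp(o)$, the first percolation step exists and selects $o$, $x$ and an isolated neighbor of $x$.

*Proof.* 1) Just before the $j$th percolation step, the descendants of a clique $z$ form a subtree. One of them contains $z$, and together they contain at most $j-1$ nodes outside $z$. By the fact preceding (2), there are at most $j$ of them. Distances between descendants are at least the original distances. By (1), the step selects a descendant of $x$ with probability at most $j\chi_\alpha(x)/K$, where $\chi_\alpha$ is computed in $T^*$. So $C=\sum_jj\beta^j$ will do.

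2) A nontrivial path from $x$ consists of a link from $x$ to some $z$ and a path from $z$ that avoids $x$. Given that $T^*$ contains the latter, it contains the link with probability at most $2/K$ by Lemma 3. Hence $E\chi_\alpha(x)\le1+2K^{-1}\sum_zE\chi_\alpha(z)$. The claim follows because $\chi_\alpha\ge1$.

3) Condition on the start clique and on its path to $o$ in $T^*$. Suppose that this path has $l\le\rho n/2$ links. Choose $\lfloor\rho n/2\rfloor$ isolated cliques off the path. By Lemma 3, one of them is linked to $x$ with probability at least $\rho/5$. That link, the path, and the path from $o$ to $x$ are all open with probability at least $\alpha^{l+j+1}$. Summing over starts and paths gives the lower bound
$$\frac{\beta\rho\alpha^{j+1}}{5K}\big(E\chi_\alpha(o)-n\alpha^{\rho n/2}\big)\ge c\rho\alpha^jp(o).\qquad∎$$

**Lemma 5.** There is an $\varepsilon>0$ such that, for large $n$ and from any state, the next $\lceil\rho n(\log n)^{-\varepsilon}\rceil$ blocks are all rich with probability at most $1/2$.

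*Proof.* **Step 1: creating a hub.** Put $D_0=\lfloor\log n/(4\log\log n)\rfloor$. Consider the event that a rich block has exactly one percolation step, and that this step starts at an isolated clique $\{u\}$ and selects at least $D_0$ isolated neighbors of it. By Lemma 3 with $|J|=\lfloor\rho n/2\rfloor$, its probability is at least
$$c\rho\Big(\frac{\alpha\rho}{3D_0}\Big)^{D_0}\ge n^{-1/2}.$$
So with probability $1-o(1)$, within $n^{2/3}$ blocks either some block is not rich or this event occurs. In the first case we are done.

In the second case, the selected isolated cliques are all absorbed. We obtain a clique $o=\{u,v\}$, the *hub*, and we mark $D_0$ of its neighbors of the form $\{u',v\}$, the *spokes*. Number the subsequent blocks $0,1,2,\dots$.

**Step 2: the marked tree.** For integers $k\ge2$ and $\ell\ge1$, we maintain a marked subtree of depth at most $k$ rooted at the hub. Its level 1 consists of the spokes. It is updated in each percolation step by the following rules, in order.

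- If the step is the first percolation step of its block and selects the hub, marked cliques may *adopt*. The hub is eligible, and so is each marked clique on levels $1,\dots,k-1$ with fewer than $\ell$ marked children. Each eligible clique that has a selected isolated neighbor marks one such neighbor as a child.
- A selected hub is replaced by $o^+$. If it splits, the unselected spokes and everything below them are unmarked.
- Every other marked clique is replaced by the piece carrying the link to its parent. If it splits, everything below it is unmarked.

Marked links have nonempty separators, so reconnections preserve them. The hub and the spokes do not depend on $k$ or $\ell$. Let $N_j$ be the number of marked cliques on level $j$, so that $N_{j+1}\le\ell N_j$ for $j\ge1$. Let $A$ be the number of spokes created so far. It starts at $D_0$ and increases by at most one per block.

Put $a=\alpha/2$. A step that selects the hub is *irregular* if it selects less than a fraction $a$ of one of the following sets: the set of all spoke links, or, for a node $w\ne u$ of the hub, the set of spoke links whose separator contains $w$. Until the first irregular step,
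$$N_1\ge aA,\quad\text{and each node }w\ne u\text{ of the hub lies in at least }a^2D_0\text{ spoke separators.}\tag{7}$$
To see this, note inductively that $S_o\supseteq o\setminus\{u\}$ at each selection. So the hub can split only by losing $u$, which happens at most once. Each new node of the hub enters at least a fraction $a$ of the spoke separators, and the single split retains at least a fraction $a$ of each set of links.

Let $D_*$ be the least number of the form $2^iD_0$ that is at least $\exp((\log n)^{3/5})$. Let $\sigma$ be the first block that is not rich, begins with $A=D_*$, or is preceded by an irregular step. Then $\sigma\le n$. Write $p_b$ for $p(o)$ in block $b$. In sums over blocks, $A$ and $N_j$ denote the values at the start of the block.

**Step 3: two estimates.** We claim that for $D_0\le D\le D_*$,
$$E\sum_{b<\sigma,\,A<D}p_b\le\frac{CD}\rho,\tag{8}$$
$$E\sum_{b<\sigma,\,A<D}p_b\,(N_1-\ell^{1-k}N_k)\le\frac{Ck\ell D}{\alpha^{2k}\rho^2},\tag{9}$$
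with $C$ independent of $k$, $\ell$ and $D$. Both sums run over an initial segment of blocks and have nonnegative terms.

By Lemma 4(3) with $x=o$, block $b$ increases $A$ with probability at least $c\rho p_b$. This proves (8). By Lemma 4(1), the expected number of hub selections in these blocks is then at most $CD/\rho$.

Call a step a *side step* if it selects a marked clique but not the hub. By (1), the probability of a side step is at most $\alpha^{-k}$ times that of a hub selection. So the expected number of side steps is at most $C\alpha^{-k}D/\rho$.

The number of splits of marked cliques other than the hub is at most the number of side steps. To prove this, define the *excess* of such a clique $x$ as $|x|-|s|-1\ge0$, where $s$ is the separator of its parent link. The excess is zero at the end of the step in which $x$ is first marked. If $x$ is later selected, there are two cases.

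- Its parent link is selected. Then absorption preserves the excess, and a split lowers it by at least one.
- Its parent link is not selected. Then absorption raises the excess by one, and a split does not raise it.

The second case occurs only in a side step, and then only for the topmost selected marked clique. Hence the total excess plus the number of splits increases only in side steps, and by at most one in each.

Now consider $Y=\sum_{j=2}^k\ell^{1-j}N_j$. The cliques below any one spoke contribute at most $k$ to $Y$. Thus each split of a non-hub clique lowers $Y$ by at most $k$. The final value of $Y$ and all losses from hub splits total at most $kD$. The expected total increase of $Y$ by adoptions is therefore at most $Ck\alpha^{-k}D/\rho$.

On the other hand, for $1\le j<k$, at least $N_j-N_{j+1}/\ell$ cliques on level $j$ are eligible. By Lemma 4(3), the conditional expected increase by adoptions in block $b$ is at least
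$$c\rho\alpha^kp_b\sum_{j=1}^{k-1}\ell^{-j}\Big(N_j-\frac{N_{j+1}}\ell\Big)=\frac{c\rho\alpha^k}\ell\,p_b\,(N_1-\ell^{1-k}N_k).$$
Comparing the two bounds proves (9).

**Step 4: irregular steps are unlikely.** Given the start clique and that the hub is selected, each spoke link is selected either surely or independently with probability $\alpha$. By (7) and the Chernoff bound, if no step has been irregular so far, this one is irregular with probability at most $(|o|+1)e^{-cD_0}$. After $h$ selections, $|o|\le h+2$.

Put $H=\exp((\log n)^{2/3})$. By Step 3, the probability of more than $H$ hub selections before block $\sigma$ is at most $CD_*/(\rho H)=o(1)$. The probability that one of the first $H$ is irregular is at most $H(H+3)e^{-cD_0}=o(1)$.

**Step 5: reaching $D_*$ is unlikely.** Apply (9) with
$$D=D_*,\qquad k=\lceil\sqrt{\log n}\rceil+1,\qquad\ell=\lceil e^{\sqrt{\log n}}\rceil.$$
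Since $N_k\le n$, we have $\ell^{1-k}N_k\le1$. If $A\ge D_*/2$, then $N_1-1\ge aD_*/4$ by (7). Hence
$$E\sum_{b<\sigma,\,A\ge D_*/2}p_b\le e^{C\sqrt{\log n}}.$$
Block $b$ increases $A$ with probability at most $p_b$, and reaching $D_*$ requires $D_*/2$ increases in these blocks. This has probability at most $2e^{C\sqrt{\log n}}/D_*=o(1)$.

By Steps 4 and 5, with probability $1-o(1)$ block $\sigma$ is not rich.

**Step 6: $\sigma$ is small.** Now fix a constant $k\ge2$ with $3\delta+1/k<1$. For $D=2^iD_0<D_*$, take $\ell=\lceil D^{1/k}\rceil$ and consider the blocks $b<\sigma$ with $D\le A<2D$. In each of them, $p_b\ge\alpha^jN_j/n$ for $1\le j\le k$, and $N_1\ge aD$. We apply (8) and (9) with $2D$ in place of $D$.

If $\ell^{1-k}N_k\ge N_1/2$, then $p_b\ge cD\ell^{k-1}/n$. By (8), the expected number of such blocks is at most $Cn/(\rho\ell^{k-1})$.

In the remaining blocks, the summand of (9) is at least $cD^2/n$. Their expected number is therefore at most $Cn\ell/(\rho^2D)$.

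Both bounds are at most $Cn\rho^{-2}D^{-1+1/k}$. Summing over $i$ gives
$$E\sigma\le Cn\rho^{-2}D_0^{-1+1/k}=\rho n(\log n)^{3\delta+1/k-1+o(1)}.$$
Markov's inequality proves the lemma with $\varepsilon=(1-3\delta-1/k)/2$. ∎

*Proof of Theorem 4.* Divide the steps up to time $n$ into intervals of length $\lfloor\rho n\rfloor$. Outside an event of probability $C\rho^{-1}e^{-c\rho n}$, each full interval contains at least $(1-\beta)\rho n/2$ reconnection steps. By Lemma 5 and the Markov property, this many consecutive blocks, counted from the start of a given interval, are all rich with probability at most $\exp(-c(\log n)^\varepsilon)$.

The number of isolated nodes increases by at most one per step. So if $I_i>3\rho n$ for some $i\le n$, then all blocks beginning in some full interval are rich. Hence
$$P\Big(\max_{i\le n}I_i>3\rho n\Big)\le C\rho^{-1}\exp(-c(\log n)^\varepsilon).\tag{10}$$

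Call a block *admissible* if its forest has at most $n$ nodes, at least $(1-\beta)n/4$ cliques and at most $3\rho n$ isolated nodes. For such a block, let $X_b\le3\rho n$ count the isolated cliques of its forest that are selected during the block. Let $\Gamma_b\le n$ count the cliques selected in its first percolation step, with $\Gamma_b=0$ if there is none. Set both to zero for other blocks, and let bars denote conditional means given the state. An admissible block has $\bar\Gamma_b=\beta\sum_zp(z)$. By Lemma 4(1) and (2), for a constant $C_1$,
$$\bar X_b\le C_1\rho\,\bar\Gamma_b .\tag{11}$$

Outside an event of exponentially small probability, each half of the time up to $n$ contains at least $(1-\beta)n/4$ reconnection steps. Suppose also that the event in (10) does not occur. The number of cliques never decreases, so all blocks beginning in the second half are admissible. Each creates an isolated node, and at most $3\rho n$ of these nodes are still isolated at time $n$. The others have been selected. Thus $\sum_bX_b\ge c_1n$, where $c_1=(1-\beta)/5$.

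Apply (B.3) to $X_b$ and to $\Gamma_b$ with $t=\zeta/\rho$, for a small constant $\zeta>0$. Outside a further event of probability $2e^{-\zeta/\rho}$, we get $\sum_b\bar X_b\ge(c_1-3\zeta)n/2$. Then, by (11),
$$\sum_{i\le n}\gamma_i\ge\sum_b\Gamma_b\ge\Big(\frac{c_1-3\zeta}{4C_1}-\zeta\Big)\frac n\rho\ge\frac{cn}\rho .$$

All exceptional probabilities are summable along $n=2^j$. Both $\max_{i\le n}I_i$ and $\sum_{i\le n}\gamma_i$ are monotone in $n$. By the Borel–Cantelli lemma, the first two assertions hold up to constant factors, and the third then follows from (2). The constants are removed by running the argument with a slightly larger $\delta<1/3$. ∎

## Appendix B

**Moon's formula** (see Thomas and Green [2009]). A spanning forest on $K$ labeled vertices with component sizes $f_1,\dots,f_r$ is contained in exactly
$$K^{r-2}f_1\cdots f_r\tag{B.1}$$
trees on these vertices.

**Bonferroni's inequality.** For a bounded nonnegative integer random variable $X$ and $j\ge1$,
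$$P(X\ge j)\ge E\binom Xj-jE\binom X{j+1}.\tag{B.2}$$

**Sums and conditional means.** Let $X_b\in[0,M]$ be a finite adapted sequence with conditional means $\bar X_b$. For $t>0$, each of the events
$$\sum_bX_b\ge2\sum_b\bar X_b+tM,\qquad\sum_bX_b\le\frac12\sum_b\bar X_b-tM\tag{B.3}$$
has probability at most $e^{-t}$. Indeed, $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\exp(\sum(X_b-2\bar X_b)/M)$ and $\exp(\sum(\bar X_b/2-X_b)/M)$ are supermartingales, and Markov's inequality applies.

## References

[JTE] The source paper, on junction tree expanders and sequential Monte Carlo structure learning in decomposable Gaussian graphical models.

E. Baur and J. Bertoin. Weak limits for the largest subpopulations in Yule processes with high mutation probabilities. arXiv:1603.06564, 2016.

F. David, W. M. B. Dukes, T. Jonsson and S. Ö. Stefánsson. Random tree growth by vertex splitting. *J. Stat. Mech.*, 2009. arXiv:0811.3183.

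P. J. Green and A. Thomas. Sampling decomposable graphs using a Markov chain on junction trees. *Biometrika* 100, 2013.

L. Markenzon, O. Vernet and L. H. Araujo. Two methods for the generation of chordal graphs. *Ann. Oper. Res.* 157, 2008.

J. Olsson, T. Pavlenko and F. L. Rios. Sequential sampling of junction trees for decomposable graphs. arXiv:1806.00584, 2018.

J. Olsson, T. Pavlenko and F. L. Rios. Bayesian learning of weakly structural Markov graph laws using sequential Monte Carlo methods. *Electron. J. Stat.* 13, 2019. arXiv:1805.12571.

O. Şeker, P. Heggernes, T. Ekim and Z. C. Taşkın. Generation of random chordal graphs using subtrees of a tree. *RAIRO Oper. Res.* 56, 565–582, 2022.

A. Thomas and P. J. Green. Enumerating the junction trees of a decomposable graph. *J. Comput. Graph. Statist.* 18, 2009.
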